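# The Time-Lagged Information Bottleneck Discards Only Fast Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Time-lagged Information Bottleneck (T-IB) of Federici et al. (2024) compresses a Markov process so that it can be simulated in a latent space. It is used with a positive compression weight $\beta$, at which its optimum is generally lossy. We ask whether the lost part is really fast, and prove that it is. For every stationary Markov process with finite autoinformation and every T-IB minimizer, the dynamics of the discarded features has operator norm at most $\sqrt{50\beta}$. Neither reversibility nor a separation of timescales is assumed. Consequently, latent simulation reproduces product events on trajectories of any length with error $O(\sqrt\beta)$, and mean first-passage times from equilibrium with relative error $O(\sqrt\beta)$. For reversible processes, all slow relaxation times have relative error $O(\beta)$. These orders are optimal, and for relaxation times we determine the leading constant.

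## 1 Introduction

Simulations of Markov processes are often run to measure something slow, such as the folding time of a protein. Reduced models make this affordable by eliminating fast degrees of freedom. Their classical justification assumes that the system has a separation of timescales and that the chosen variables respect it (Zwanzig, 2001).

Federici et al. (2024) learn the variables instead. Their T-IB objective rewards the information shared by two representations one lag apart, and charges $\beta$ for each further nat retained about the state. They prove that a representation which loses no *autoinformation* gives an exact latent simulation. In general, they bound the Kullback–Leibler (KL) error after $K$ steps by $K$ times the autoinformation lost.

These results do not say what is preserved at the weights used in practice, between $10^{-3}$ and $10^{-2}$. A minimizer can lose arbitrarily many nats, and an arbitrarily small loss can ruin a relaxation time (Section 4). There is also a reason for doubt. T-IB rewards a new feature for its own persistence only when it is encoded at both ends of the lag. A weak feature of amplitude $\varepsilon$ costs order $\varepsilon^2$ and earns only order $\varepsilon^4$ in this way, however slow it is. Could an optimal encoder therefore discard slow dynamics?

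We show that it cannot. (i) We prove that T-IB *creates* a separation of timescales with small parameter $\sqrt\beta$, whether or not the process has one. (ii) We deduce guarantees for relaxation times, trajectory statistics and first-passage times that depend on neither the dimension nor the horizon. (iii) We show on solvable systems that the main bounds are sharp, and that no similar bound holds for the KL error.

## 2 Method

Section 2.1 splits the dynamics into a retained and a discarded part. Section 2.2 bounds the discarded part at a T-IB optimum, and Section 2.3 draws the consequences for simulation.

### 2.1 Latent Simulation and Discarded Dynamics

Let $[x_k]_{k\ge0}$ be a stationary Markov chain whose step is the lag time, with autoinformation $I(x_0;x_1)<\infty$. An encoder $p(z|x)$ is applied independently at each step. Its *autoinformation gap* is $AIG:=I(x_0;x_1)-I(z_0;z_1)$, and its T-IB loss at weight $\beta>0$ is

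$$\mathcal L_\beta(z):=-I(z_0;z_1)+\beta I(x_1;z_1|z_0)=(1+\beta)\big[\eta I(x_0;z_0)-I(z_0;z_1)\big],\qquad \eta:=\frac{\beta}{1+\beta}.\tag{1}$$

We minimize over all encoders. A minimizer always exists (Appendix B.3).

Our proofs use less than global optimality. A *refinement* appends one discrete coordinate $w\sim p(w|x,z)$ to the representation. The *refinement gap* is

$$\delta:=\frac1{1+\beta}\sup_w\big[\mathcal L_\beta(z)-\mathcal L_\beta(z,w)\big].$$

It is nonnegative, at most $AIG$, and at most the excess loss $\mathcal L_\beta(z)-\min\mathcal L_\beta$. We call an encoder *stable* if $\delta=0$. Every minimizer is stable.

Write $\xi_k:=(x_k,z_k)$. On square-integrable functions of $\xi$, define the transfer operator $Tf(\xi):=\mathbb E[f(\xi_1)|\xi_0=\xi]$ and the projections $\Pi f:=\mathbb E[f|z]$ and $\Pi^\perp:=1-\Pi$. We call a function $u$ *latent* if $\Pi u=u$, and a function $s$ *discarded* if $\Pi s=0$. Then

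$$T=\underbrace{\Pi T\Pi}_{A:\ \text{latent dynamics}}+\underbrace{\Pi T\Pi^\perp+\Pi^\perp T\Pi}_{B+C:\ \text{coupling}}+\underbrace{\Pi^\perp T\Pi^\perp}_{D:\ \text{discarded dynamics}}.$$

*Latent Simulation* (LS) draws $z_{k+1}\sim p(z_{k+1}|z_k)$ and decodes $x_{k+1}\sim p(x|z_{k+1})$. It is the stationary chain with transfer operator $A$, and we write $\mathbb E^{LS}$ for its expectation. Reading a target $y_k$ from the decoded state gives the distribution $p^{LS}$ of Federici et al.

### 2.2 Timescale Separation at the T-IB Optimum

Put $b:=\beta$ in general and $b:=\beta/2$ if the chain is reversible. For a contraction $S$, put $|f|_S^2:=\|f\|^2-\|Sf\|^2$. Thus $|f|_T^2$ is the mean squared error of the best one-step prediction of $f$.

**Theorem 1.** *Timescale Separation (proof in Appendices B.4–B.6).*
*Every stable encoder satisfies*

$$\|D\|\le\sqrt{50\,b}.$$

*Moreover, $\|Cu\|\le\sqrt b\,|u|_T$ and $\|B^*u\|\le\sqrt b\,|u|_{T^*}$ for every latent $u$.*

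Any two discarded features are therefore nearly uncorrelated one lag apart, even if they live on very rare states. The coupling bounds add that the more predictable a latent feature is, the less it interacts with the discarded ones. The Mori–Zwanzig memory kernels $BD^jC$, which LS omits, have norm at most $b(50b)^{j/2}$.

The main difficulty is the bound on $D$, since weak perturbations do not detect it. We round a discarded feature to a grid, and reveal the rounded value only when its squared amplitude *per nat of description* exceeds a threshold. Integrated over the threshold, the cost is at most a second moment. A large correlation then makes one of these refinements profitable.

### 2.3 From Timescale Separation to Simulation Accuracy

For a reversible chain, let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $T$, and let $\hat\lambda_i$ be those of $A$ on latent functions. We define both by the max–min formula, so compactness is not needed. The positive $\lambda_i$ are those of the original chain, because $T$ vanishes on the orthogonal complement of the functions of $x$. The relaxation times are $t_i:=1/(1-\lambda_i)$ and $\hat t_i:=1/(1-\hat\lambda_i)$.

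**Theorem 2.** *Relaxation Times (proof in Appendix B.7).*
*Let the chain be reversible and the encoder stable. For every $i$ with $\lambda_i>5\sqrt\beta+\beta$,*

$$0\le\lambda_i-\hat\lambda_i\le\frac\beta2\cdot\frac{1-\hat\lambda_i^2}{\lambda_i-5\sqrt\beta},\qquad\text{and hence}\qquad\Big(1-\frac{\beta}{\lambda_i-5\sqrt\beta}\Big)t_i\le\hat t_i\le t_i .$$

At $\beta=0.01$, every relaxation time of at least ten lags is reproduced to within $2.5\%$. This holds however many such modes there are and however slow they are.

The remaining results do not need reversibility.

**Theorem 3.** *Trajectory Statistics (proof in Appendix B.9).*
*There is an absolute constant $c$ such that, for every encoder, every $K\ge1$, and all complex functions $\phi_k$ with $|\phi_k|\le1$,*

$$\Big|\,\mathbb E\prod_{k=0}^K\phi_k(\xi_k)-\mathbb E^{LS}\prod_{k=0}^K\phi_k(\xi_k)\Big|\le c\sqrt{\beta+K\delta}.\tag{2}$$

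*If the encoder is stable, $b<1/81$, and every $\phi_k$ is latent, the left side is at most $b/(1-9\sqrt b)$.*

Equation 2 covers all events $\{y_1\in S_1,\dots,y_K\in S_K\}$, the distribution functions of first-passage times, and the characteristic functions of time averages. Since $\phi_0$ is arbitrary, it also bounds the mean absolute error conditionally on $x_0$.

For these quantities, the bound of Federici et al. and Pinsker's inequality give $\sqrt{2K\cdot AIG}$. Equation 2 recovers that order as $\beta\to0$, because $\delta\le AIG$. For $\beta>0$ it shows that only the *optimization error* $\delta$ accumulates with the horizon.

**Theorem 4.** *Mean First-Passage Times (proof in Appendix B.10).*
*There are absolute constants $c,\beta_0>0$ such that the following holds for every stable encoder with $\beta\le\beta_0$. For every measurable set $S$, the time $k_S:=\min\{k\ge0:x_k\in S\}$, started from equilibrium, satisfies*

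$$(1-c\sqrt\beta)\,\mathbb E[k_S]\le\mathbb E^{LS}[k_S]\le(1+c\sqrt\beta)\,\mathbb E[k_S].$$

The set may be arbitrarily rare, and it may be chosen after training.

## 3 Related Work

The information bottleneck (Tishby et al., 1999) is best understood in its one-sided form, which rewards $I(z_0;x_1)$. For Gaussian processes it selects slow linear modes (Chechik et al., 2005; Creutzig & Sprekeler, 2008). The closest work to ours is that of Schmitt et al. (2023). Assuming a gapped discrete spectrum, they show perturbatively that the one-sided optimum depends on the leading eigenfunction just after its first phase transition, and they study later modes numerically. Theorem 2 is non-perturbative, assumes no gap, and covers all slow modes at once.

Wu & Fischer (2020) relate the second variation of the one-sided objective to a conditional maximal correlation, an idea that goes back to Ahlswede & Gács (1976). Our bounds on $B$ and $C$ adapt this argument. For the one-sided objective it would also control $D$, but for T-IB it does not. T-IB is a symmetric bottleneck with a shared encoder (Friedman et al., 2001; Dikshtein et al., 2022). Martini et al. (2026) study such an objective empirically, and Theorem 1 applies to its population form, since the proof uses only the law of one pair. Kozdoba & Mannor (2026) bound the dimension needed for a lossless embedding under a related $\chi^2$ criterion.

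Error bounds for reduced reversible chains are available in terms of eigenfunction projection errors (Sarich et al., 2010; Djurdjevac et al., 2012) or Nyström errors (Fornace & Lindsey, 2025). Those quantities have to be controlled for the system at hand. Here the training objective controls them for every system.

We borrow two proof techniques. Thresholding followed by Cauchy–Schwarz comes from Cheeger's inequality (Lawler & Sokal, 1988), and unbiased rounding appears in the converse to the expander mixing lemma (Bilu & Linial, 2006). Our addition is the threshold on amplitude per nat, which handles the conditioning on $z$ without a logarithmic loss. The passage from one step to many follows the theory of singular value approximation (Ahmadinejad et al., 2023; Golowich & Vadhan, 2022). In that language, Appendix B.8 shows that minimizing T-IB produces an $O(\sqrt\beta)$ singular value approximation of $T$.

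## 4 Results on Solvable Systems

We test the theorems on three systems. All results in this section are analytic.

**Ornstein–Uhlenbeck process.** Let $x_{k+1}=\rho x_k+\sqrt{1-\rho^2}\,\epsilon_k$ with standard Normal noise and $0<\rho<1$, so that $\lambda_i=\rho^i$.

**Proposition 5.** *Sharp Constant (proof in Appendix B.11).*
*For fixed $\rho$ and any choice of minimizers as $\beta\to0$,*

$$\lambda_1-\hat\lambda_1=(1+o(1))\,\frac\beta2\cdot\frac{1-\rho^2}{\rho}.$$

The eigenvalue bound of Theorem 2 is thus asymptotically an equality at every $\lambda_1\in(0,1)$. The relative error of $t_1$ is asymptotic to $\beta(1+\rho)/(2\rho)$, which is close to $\beta$ itself for a slow mode. We do not assume that the minimizers are Gaussian.

**Two-state chain.** Let $x_k\in\{\pm1\}$ be symmetric with $\mathbb E[x_0x_1]=\rho>0$. Every encoder satisfies $I(z_0;x_1)\le\rho^2I(z_0;x_0)$ (Ahlswede & Gács, 1976). For $\rho<\sqrt\eta$, equation 1 then shows that every minimizer is independent of $x$. Hence $\|D\|=\rho$, and LS misses $\mathbb E[x_0x_1]$ by $\rho$. The mean passage time to $\{+1\}$ is $1/(1-\rho)$, against $1$ under LS. The order $\sqrt\beta$ in Theorems 1, 3 and 4 is therefore optimal.

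The same chain shows that a small gap cannot replace optimality. Let $z$ be $x$ with its sign flipped with probability $q<1/2$. Then $AIG\le2H(x|z)$, which tends to $0$ with $q$, uniformly in $\rho$. Yet $\hat\lambda_1=(1-2q)^2\rho$, so $\hat t_1\le1/(2q)$ while $t_1\to\infty$ as $\rho\to1$.

**Random tree.** Let $x$ be a complete $m$-ary tree of depth $K$ with independent uniform labels in $\{1,\dots,N\}$. A step moves to the subtree $x^{(j)}$ of a uniformly chosen child and adds a fresh bottom layer. The subtrees are independent, so

$$I(z_0;z_1)\le I(z_0;x_1|j)=\frac1m\sum_{j=1}^mI(z_0;x_0^{(j)})\le\frac1mI(z_0;x_0).$$

For $m>1/\eta$, every minimizer is again independent of $x$. However, the root label $y_K$ at time $K$ is one of the $m^K$ leaf labels of $x_0$. Both $AIG$ and the KL error between $p(y_K|x_0)$ and $p^{LS}(y_K|x_0)$ are thus at least $\log N-K\log m$. The total variation error is at least $1-m^K/N$. Letting $N\to\infty$ shows that Theorem 3 has no analogue in either metric. Discarded features are fast in the sense of correlation, although they may carry a great deal of information.

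## 5 Conclusions

The weight $\beta$ of T-IB is introduced as a price per nat, but it also acts as an error tolerance for the kinetics. At an optimum it bounds the persistence of every discarded feature, and with it the errors in relaxation times, product events and first-passage times.

**Limitations and Future work.** Our results concern the population objective at equilibrium, with exact latent transitions and decoders. Restricted families, such as Gaussian encoders of fixed dimension, need not contain a stable encoder. They are then covered only through the term $K\delta$ in equation 2. We do not show that gradient descent makes $\delta$ small, and we have not optimized the constant $50$.

## A Notation

Logarithms are natural, and $\langle g,f\rangle:=\mathbb E[\bar g(\xi_0)f(\xi_0)]$. Functions are real unless stated otherwise. We put $\psi(L):=L\log L-L+1\ge0$. We set $\alpha:=\eta$ in general and $\alpha:=\eta/2$ for reversible chains, so that $\alpha\le\alpha/(1-\alpha)\le b$.

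## B Proofs

### B.1 General Assumptions

**(A.1)** The chain is stationary, takes values in a standard Borel space, and has $I(x_0;x_1)<\infty$.

**(A.2)** Encoders take values in standard Borel spaces. Encoders and refinements use fresh randomness at each step and retain finite information about $x$.

### B.2 Properties

**(P.1) Gain of a refinement.** Let $G(w):=I(z_0w_0;z_1w_1)-I(z_0;z_1)$. Then

$$G(w)=\mathrm{KL}\big(p(z_0,w_0,z_1,w_1)\,\big\|\,p(z_0,z_1)p(w_0|z_0)p(w_1|z_1)\big)\le\eta I(x;w|z)+\delta.$$

The equality follows by subtracting the two log-density ratios. The inequality follows from equation 1, the chain rule and the definition of $\delta$.

**(P.2) Time reversal.** By equation 1, reversing time changes neither $\mathcal L_\beta$ nor $\delta$. It replaces $T,A,C$ by $T^*,A^*,B^*$.

**(P.3) KL divergence.** $\mathrm{KL}(P\|Q)=\mathbb E_Q\psi(dP/dQ)$ does not increase under measurable maps. Also $\mathrm{KL}(P\|Q)\ge\mathbb E_PF$ whenever $F$ is $P$-integrable and $\mathbb E_Qe^F\le1$.

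**(P.4) Seminorms.** Each $|\cdot|_S$ is a seminorm bounded by $\|\cdot\|$. If $f=u+r$ with $u$ latent and $r$ discarded, orthogonality gives

$$|f|_A^2=|u|_A^2+\|r\|^2,\qquad|u|_A^2=|u|_T^2+\|Cu\|^2.$$

Our operators are real, so squared norms and seminorms add over real and imaginary parts.

### B.3 Existence of Minimizers

**Statement.** *The loss $\mathcal L_\beta$ attains its minimum.*

*Proof.* Embed the state space as a Borel subset of $\{0,1\}^{\mathbb N}$, and let $\pi$ be the law of $x$. Replacing $z$ by its posterior $\nu=p(x|z)$ changes neither term on the right of equation 1. Encoders can thus be identified with laws $\Lambda$ of $\nu$ that have mean $\pi$. These form a weakly compact set, on which $I(x;z)=\int\mathrm{KL}(\nu\|\pi)\,d\Lambda$ is lower semicontinuous. It remains to show that $I(z_0;z_1)$ is continuous.

Let $J$ be the density of $(x_0,x_1)$ with respect to $\pi\otimes\pi$. Then

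$$I(z_0;z_1)=\Phi_J(\Lambda):=\iint\psi\Big(\iint J\,d\nu\,d\nu'\Big)\,d\Lambda(\nu)\,d\Lambda(\nu').$$

Let $J_n$ be the conditional expectation of $J$ given the first $n$ digits of both arguments. Then $\Phi_{J_n}$ is continuous.

The arguments of $\psi$ in $\Phi_{J_n}$ and $\Phi_J$ differ in $L^1$ by at most $\|J_n-J\|_1\to0$. By Jensen's inequality, the integrands are dominated by iterated conditional expectations of $\psi(J)$, which is integrable by (A.1). They are therefore uniformly integrable over $n$ and $\Lambda$. Hence $\Phi_{J_n}\to\Phi_J$ uniformly, and $\Phi_J$ is continuous. ∎

### B.4 Coupling

**Statement.** *Let $s$ be discarded with $|s|\le M$, and let $0<\varepsilon\le1/M$. For every square-integrable $h=h(z_0,z_1)$,*

$$\big(\mathbb E[s(\xi_0)h]\big)^2\le\mathbb E[h^2]\,\Big(\alpha(1+\varepsilon^2M^2)\|s\|^2+\frac{2\delta}{\varepsilon^2}\Big).\tag{3}$$

*Proof.* Append a sign $w\in\{\pm1\}$ with $\mathbb E[w|\xi]=\varepsilon s$. It is uniform given $z$, so

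$$I(x;w|z)=\mathbb E\sum_{n\ge1}\frac{(\varepsilon s)^{2n}}{2n(2n-1)}\le\frac{\varepsilon^2}2(1+\varepsilon^2M^2)\|s\|^2.$$

Under the reference law in (P.1), $w_0$ and $w_1$ are independent uniform signs given $(z_0,z_1)$. Since $\cosh a\le e^{a^2/2}$, (P.3) applies to $F=tw_0h-t^2h^2/2$ and gives

$$G(w)\ge t\varepsilon\,\mathbb E[s(\xi_0)h]-t^2\,\mathbb E[h^2]/2\qquad\text{for all }t\in\mathbb R.$$

If the chain is reversible, add to $F$ the same expression with the two times exchanged. This doubles the right side. In either case, optimizing $t$ and applying (P.1) yields equation 3. ∎

For latent $u$, the choice $h=u(z_1)-Au(z_0)$ has

$$\mathbb E[h^2]=|u|_A^2,\qquad\mathbb E[s(\xi_0)h]=\langle s,Cu\rangle.\tag{4}$$

Suppose $\delta=0$ and let $\varepsilon\to0$. Bounded functions are dense among the discarded ones, so $\|Cu\|^2\le\alpha|u|_A^2$. By (P.4), this gives $\|Cu\|^2\le b|u|_T^2$. The bound on $B^*$ in Theorem 1 follows from (P.2).

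### B.5 A Scalar Inequality

**Statement.** *Let $\omega(L):=(L-1)^2/\psi(L)$, with $\omega(1):=2$. For $L\ge0$ and $0<p\le1$,*

$$\Big(1+\log\frac1p\Big)\,\omega(L)\le2L+\frac{5}{2\sqrt p}.\tag{5}$$

*Proof.* Taylor's formula gives $1/\omega=\int_0^1\frac{1-t}{1-t+tL}\,dt$. Hence $y:=L/\omega$ increases with $L$, and Jensen's inequality gives $\omega\le\bar\omega:=2(L+2)/3$. We first show that $\omega\log(\omega/2)\le L$.

- For $L\le1$, this holds because $\omega\le2$.
- For $1\le L\le7$, the left side is at most $\bar\omega\log(\bar\omega/2)$. This is convex in $L$, with value $0$ at $L=1$ and $6\log3<7$ at $L=7$.
- For $L\ge7$, we have $y\ge7(7\log7-6)/36>e/2$. Also $y\ge\log L-1$, because $L\psi(L)-(L-1)^2(\log L-1)=(2L-1)\log L-(L-1)\ge0$. Thus $\log(\omega/2)=\log L-\log(2y)\le\log L-1\le y$.

Now apply $\log a\le a-1$ to $a=2/(\omega\sqrt{ep})$. This gives $1+\log(1/p)\le2\log(\omega/2)+2a$. Multiply by $\omega$ and use $4/\sqrt e<5/2$. ∎

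### B.6 Discarded Dynamics

**Statement.** *Let $s,r$ be discarded with $|s|,|r|\le M$, and let $V:=\|s\|^2+\|r\|^2$. Then*

$$\langle s,Tr\rangle^2\le\tfrac{25}2\,\eta V^2+27M^2\delta V.\tag{6}$$

*If $s=r$, then $\eta$ can be replaced by $\eta/2$.*

*Proof.* **Step 1: rounding.** Let $\sigma(z)^2:=\mathbb E[s^2|z]$. Round $2s/\sigma$ at random and without bias to an adjacent integer $m$, with $m=0$ if $\sigma=0$. Put $\tilde s:=\sigma m/2$. Rounding adds variance at most $1/4$, so

$$\mathbb E[\tilde s|\xi]=s,\qquad\mathbb E[m^2|z]\le\tfrac{17}4,\qquad\mathbb E\tilde s^2\le\tfrac{17}{16}\|s\|^2,\qquad|\tilde s|\le\tfrac32M.$$

By Cauchy–Schwarz,

$$\sum_m\sqrt{p(m|z)}\le\Big(\mathbb E[4+m^2|z]\sum_{m\in\mathbb Z}\frac1{4+m^2}\Big)^{1/2}\le\Big(\frac{33}4\cdot\frac\pi2\coth2\pi\Big)^{1/2}<3.6.\tag{7}$$

Put $\ell:=1+\log(1/p(m|z))$. Construct $n,\tilde r,\ell'$ from $r$ in the same way, taking $n=m$ if $s=r$. Let $\tilde V:=\mathbb E\tilde s^2+\mathbb E\tilde r^2\le\frac{17}{16}V$.

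In joint expressions, $\tilde s,\ell$ refer to time $0$ and $\tilde r,\ell'$ to time $1$. Let $P$ be the law of $(z_0,m_0,z_1,n_1)$, and put

$$Q:=p(z_0,z_1)\,p(m_0|z_0)\,p(n_1|z_1),\qquad L:=dP/dQ.$$

The density exists because $m$ and $n$ are discrete. The two laws agree on $(z_0,m_0)$ and on $(z_1,n_1)$. Since $\mathbb E[\tilde s|z]=0$, we have $\mathbb E_Q[\tilde s\tilde r]=0$. Therefore

$$\langle s,Tr\rangle=\mathbb E_P[\tilde s\tilde r]=\mathbb E_Q[\tilde s\tilde r\,(L-1)].\tag{8}$$

**Step 2: thresholding.** For $t>0$, let $m^t$ equal $m$ if $\tilde s^2/\ell>t$, and an erasure symbol otherwise. Define $n^t$ likewise, and use the refinement $w^t:=(m^t,n^t)$.

Let $a$ be the probability, given $z$, that $m$ is revealed. The erasure symbol contributes $-(1-a)\log(1-a)\le a$ to the conditional entropy. Hence

$$H(m^t|z)\le\mathbb E\big[\ell\,\mathbf 1\{\tilde s^2/\ell>t\}\big].$$

The integral of the right side over $t>0$ is $\mathbb E\tilde s^2$. The same holds for $n^t$, so $\int_0^\infty I(x;w^t|z)\,dt\le\tilde V$. If $s=r$, the two coordinates coincide and the bound is $\tilde V/2$.

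Let $\mu:=\min(\tilde s^2/\ell,\ \tilde r^2/\ell')\le\frac94M^2$. By (P.1) and (P.3), $G(w^t)$ is at least the divergence between the laws of $(z_0,m_0^t,z_1,n_1^t)$ under $P$ and $Q$. On $\{\mu>t\}$ both integers are revealed, so the likelihood ratio of these laws is $L$. Since $\psi\ge0$,

$$\mathbb E_Q[\psi(L)\mathbf 1\{\mu>t\}]\le G(w^t)\le\eta I(x;w^t|z)+\delta.$$

Integrating over $0<t<\frac94M^2$ gives

$$\mathbb E_Q[\mu\,\psi(L)]\le\eta\tilde V+\tfrac94M^2\delta,\tag{9}$$

with $\eta/2$ in place of $\eta$ if $s=r$.

**Step 3: Cauchy–Schwarz.** We have $\tilde s^2\tilde r^2\le\mu\,(\ell\tilde r^2+\ell'\tilde s^2)$ and $(L-1)^2=\psi(L)\omega(L)$. Equation 8 thus gives

$$\langle s,Tr\rangle^2\le\mathbb E_Q[\mu\,\psi(L)]\cdot\mathbb E_Q\big[(\ell\tilde r^2+\ell'\tilde s^2)\,\omega(L)\big].$$

Under $Q$, the law of $m_0$ given the other three variables is $p(m_0|z_0)$. Equations 5 and 7 therefore yield

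$$\mathbb E_Q[\ell\,\omega(L)\,\tilde r^2]\le2\,\mathbb E_P\tilde r^2+\tfrac52\,\mathbb E_Q\big[p(m_0|z_0)^{-1/2}\,\tilde r^2\big]\le11\,\mathbb E\tilde r^2.$$

The other term is symmetric. With equation 9, we obtain $\langle s,Tr\rangle^2\le11\tilde V(\eta\tilde V+\frac94M^2\delta)$. Equation 6 follows from $11(\frac{17}{16})^2<\frac{25}2$ and $11\cdot\frac{17}{16}\cdot\frac94<27$. ∎

For $\delta=0$, take $\|s\|=\|r\|=1$, so that $V=2$. By density, $\|D\|^2\le50\eta$. For a reversible chain $D$ is self-adjoint, so it suffices to take $s=r$, and $\|D\|^2\le25\eta$. This completes the proof of Theorem 1.

### B.7 Relaxation Times

*Proof of Theorem 2.* The max–min formula gives $\hat\lambda_i\le\lambda_i$. Put $\kappa:=\sqrt{50b}=5\sqrt\beta$ and fix $\lambda\in(\kappa+\beta,\lambda_i)$. There is a subspace $\mathcal F$ of dimension $i+1$ on which $\langle f,Tf\rangle\ge\lambda\|f\|^2$. Split $f\in\mathcal F$ as $u+r$, with $u$ latent and $r$ discarded. By Theorem 1 and (P.4),

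$$0\le\langle u,(A-\lambda)u\rangle+2\sqrt b\,|u|_A\|r\|-(\lambda-\kappa)\|r\|^2\le\big\langle u,\big(A+\theta(1-A^2)-\lambda\big)u\big\rangle,$$

where $\theta:=b/(\lambda-\kappa)<1/2$. The second step maximizes over $\|r\|$.

The first inequality shows that $u=0$ forces $r=0$, so $\Pi\mathcal F$ has dimension $i+1$. The map $a\mapsto a+\theta(1-a^2)$ is increasing on $[-1,1]$. The max–min formula therefore gives $\hat\lambda_i+\theta(1-\hat\lambda_i^2)\ge\lambda$. Let $\lambda\uparrow\lambda_i$. The bound on $\hat t_i$ follows from $1-\hat\lambda_i^2\le2(1-\hat\lambda_i)$. ∎

### B.8 One-Step Error

**Statement.** *There are absolute constants $c_2,\beta_1>0$ with the following property. If $\beta\le\beta_1$ and $f,g$ are complex with $|f|,|g|\le1$, then*

$$|\langle g,(T-A)f\rangle|\le c_2\big(\sqrt\beta\,\Sigma+\sqrt{\delta\Sigma}+\delta\big),\qquad\Sigma:=|g|_{A^*}^2+|f|_T^2.\tag{10}$$

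*Proof.* By (P.4), it suffices to treat real functions. Split $f=u+r$ and $g=v+s$ into latent and discarded parts, so that $|r|,|s|\le2$. Then

$$\langle g,(T-A)f\rangle=\langle s,Cu\rangle+\langle B^*v,r\rangle+\langle s,Tr\rangle.$$

Put $W:=|g|_{A^*}^2+|f|_A^2=|v|_{A^*}^2+\|s\|^2+|u|_A^2+\|r\|^2$. Bound the first term by equations 3 and 4 with $M=2$ and $\varepsilon=1/2$, the second by their time reversal, and the third by equation 6. For an absolute constant $c_1$, this gives

$$|\langle g,(T-A)f\rangle|\le c_1\big(\sqrt\beta\,W+\sqrt{\delta W}\big).\tag{11}$$

It remains to compare $|f|_A$ with $|f|_T$. Let $g':=(T+A)f/2$, so that $|g'|\le1$ and

$$|f|_A^2-|f|_T^2=2\langle g',(T-A)f\rangle.$$

We have $|Af|_{A^*}\le|f|_A$, because $X-X^2\le1-X$ for $X=A^*A$. By (P.4),

$$\|(T-A)f\|=\|Cu+Tr\|\le|u|_A+\|r\|\le2|f|_A.$$

Since $g'=Af+(T-A)f/2$, it follows that $|g'|_{A^*}\le2|f|_A$. Equation 11 for the pair $(f,g')$ now gives

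$$|f|_A^2\le|f|_T^2+10c_1\sqrt\beta\,|f|_A^2+2c_1\sqrt{5\delta}\,|f|_A.$$

If $10c_1\sqrt\beta\le1/4$, this implies $|f|_A^2\le2|f|_T^2+40c_1^2\delta$. Hence $W\le2\Sigma+40c_1^2\delta$, and equation 11 yields the claim. ∎

### B.9 Trajectory Statistics

*Proof of Theorem 3.* Define

$$f_K:=\phi_K,\quad f_{k-1}:=\phi_{k-1}Tf_k,\qquad g_0:=\bar\phi_0,\quad g_k:=\bar\phi_kA^*g_{k-1}.$$

All these functions are bounded by $1$. The true expectation is $\langle g_0,Tf_1\rangle$ and the simulated one is $\langle g_{K-1},Af_K\rangle$. For $k<K$ we have $\langle g_{k-1},Af_k\rangle=\langle g_k,Tf_{k+1}\rangle$. The error is therefore

$$\Delta=\sum_{k=1}^K\langle g_{k-1},(T-A)f_k\rangle.$$

Moreover, $|f_k|_T^2\le\|f_k\|^2-\|f_{k-1}\|^2$ and $|g_{k-1}|_{A^*}^2\le\|g_{k-1}\|^2-\|g_k\|^2$. Summing gives

$$\sum_{k=1}^K|f_k|_T^2\le1,\qquad\sum_{k=1}^K|g_{k-1}|_{A^*}^2\le1.\tag{12}$$

For $\beta\le\beta_1$, equation 10 and Cauchy–Schwarz yield $|\Delta|\le c_2(2\sqrt\beta+\sqrt{2K\delta}+K\delta)$. This proves equation 2 when $K\delta\le1$. If $K\delta>1$ or $\beta>\beta_1$, equation 2 follows from $|\Delta|\le2$.

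Now let $\delta=0$ and let all $\phi_k$ be latent. Then each $g_k$ is latent. Split $f_k=u_k+r_k$ and put $R^2:=\sum_{k=1}^K\|r_k\|^2$. Theorem 1, (P.4) and equation 12 give

$$|\Delta|=\Big|\sum_k\langle B^*g_{k-1},r_k\rangle\Big|\le\sqrt b\,R.$$

We have $r_K=0$. Multiplication by $\phi_{k-1}$ commutes with $\Pi$, so

$$\|r_{k-1}\|\le\|Cu_k+Dr_k\|\le\sqrt b\,\big(|f_k|_T+\|r_k\|\big)+\sqrt{50b}\,\|r_k\|.$$

Minkowski's inequality and equation 12 give $R\le\sqrt b+9\sqrt b\,R$, which proves the second claim. ∎

### B.10 Mean First-Passage Times

*Proof of Theorem 4.* Let $\chi$ denote multiplication by $\mathbf 1\{x\notin S\}$, and fix $0<\theta<1$. The bounded functions

$$f:=\sum_{k\ge0}\theta^k(\chi T)^k\chi1,\qquad g:=\sum_{k\ge0}\theta^k(\chi A^*)^k\chi1$$

vanish on $S$ and satisfy $f=\chi(1+\theta Tf)$ and $g=\chi(1+\theta A^*g)$. Their means are

$$a:=\sum_k\theta^k\,\mathbb P(k_S>k),\qquad\hat a:=\sum_k\theta^k\,\mathbb P^{LS}(k_S>k).$$

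Expanding $\langle g,f\rangle$ with each of the two identities gives $a-\hat a=\theta\langle g,(T-A)f\rangle$.

Next, $\|f\|^2=a+\theta\langle f,Tf\rangle\le a+\frac12\|f\|^2+\frac12\|Tf\|^2$, so $|f|_T^2\le2a$. Likewise $|g|_{A^*}^2\le2\hat a$. For $\delta=0$, equation 10 is homogeneous and so holds for all bounded functions. Hence

$$|a-\hat a|\le2c_2\sqrt\beta\,(a+\hat a).$$

Choose $\beta_0\le\beta_1$ with $2c_2\sqrt{\beta_0}\le1/8$. Then $|a-\hat a|\le5c_2\sqrt\beta\,a$. Let $\theta\uparrow1$ in the resulting upper and lower bounds on $\hat a$. The two expectations are either both finite or both infinite. ∎

### B.11 Sharp Constant

*Proof of Proposition 5.* The upper bound is Theorem 2. Below, implied constants depend only on $\rho$, and $\kappa:=5\sqrt\beta$. Split the coordinate function as $x=u+r$, with $u$ latent and $r$ discarded, and put $d:=\|r\|^2$. The identity $Tx=\rho x$ reads

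$$Au+Br=\rho u,\qquad Cu+Dr=\rho r.\tag{13}$$

Theorem 1 gives $(\rho-\kappa)\|r\|\le\sqrt b$, so $d=O(\beta)$.

**Step 1: the gap.** Let $a:=\rho^2/(1-\rho^2)$ and $N:=e^{-2I(x;z)}$. The Normal law maximizes entropy at given variance, so $N\le d$. By the chain rule,

$$AIG=I(x_0;x_1|z_0)+I(x_0;x_1|z_1)-I(x_0;x_1|z_0,z_1).$$

The conditional entropy power inequality (El Gamal & Kim, 2011) states that $e^{2h(X+Y|Z)}\ge e^{2h(X|Z)}+e^{2h(Y)}$ when $Y$ is independent of $(X,Z)$, with $h$ the differential entropy. It shows that each of the first two terms is at least $\frac12\log(1+aN)$.

For the third term, condition on $(z_0,z_1)$. The density $J$ of $(x_0,x_1)$ with respect to the product of its marginals then has the form $e^{\gamma x_0x_1}J_0(x_0)J_1(x_1)$, where $\gamma:=\rho/(1-\rho^2)$. For an independent copy $(x_0',x_1')$,

$$\log J(x_0,x_1)+\log J(x_0',x_1')=\gamma(x_0-x_0')(x_1-x_1')+\log J(x_0,x_1')+\log J(x_0',x_1).$$

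The last two terms have nonpositive mean, since $\log J\le J-1$. Averaging over $(z_0,z_1)$ as well, and writing $\bar r_k:=\mathbb E[r(\xi_k)|z_0,z_1]$, we get

$$I(x_0;x_1|z_0,z_1)\le\gamma\,\mathbb E\,\mathrm{Cov}(x_0,x_1|z_0,z_1)=\gamma\big(\langle r,Dr\rangle-\mathbb E[\bar r_0\bar r_1]\big).$$

Equation 3 with $\delta=0$ and $\varepsilon\to0$ extends by density to all discarded functions, and gives $\mathbb E\bar r_k^2\le\alpha d$. The right side is therefore at most $\gamma(\kappa+\alpha)d=O(\beta^{3/2})$. As $N=O(\beta)$, we conclude that $AIG\ge aN-O(\beta^{3/2})$.

**Step 2: the resolution.** By equation 1, the encoder minimizes $AIG+\frac\eta2\log(1/N)$. Compare it with the additive Gaussian encoder whose posterior variance is $N_*:=\eta/(2a)$. That encoder has gap $\frac12\log(1+a(2N_*-N_*^2))\le aN_*$. Writing $q:=N/N_*$, optimality gives

$$\tfrac\eta2\,(q-1-\log q)\le O(\beta^{3/2}).$$

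Thus $q\to1$, and $d\ge N=(1+o(1))\,\beta/(2a)$.

**Step 3: the eigenvalue.** Since $B=C^*$, equation 13 gives

$$\langle u,(\rho-A)u\rangle=\langle Cu,r\rangle\ge(\rho-\kappa)d,\qquad\|(\rho-A)u\|^2=\|Br\|^2\le bd=O(\beta^2).$$

The operator $A$ is compact, and for small $\beta$ it has a mean-zero unit eigenfunction $v$ for $\hat\lambda_1$. Write $u=\langle v,u\rangle v+u'$, where $u'$ is orthogonal to $1$ and $v$. On that orthogonal complement $A\le\lambda_2=\rho^2$, so

$$\langle u',(\rho-A)u'\rangle\le\frac{\|(\rho-A)u\|^2}{\rho-\rho^2}=O(\beta^2).$$

Since $\langle v,u\rangle^2\le1$, it follows that

$$\rho-\hat\lambda_1\ge(\rho-\kappa)d-O(\beta^2)\ge(1-o(1))\,\frac\beta2\cdot\frac{1-\rho^2}{\rho}.\qquad∎$$
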